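# The power envelope of two-sample tests of high dimensional mean vectors under unknown correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The random integration test of Jiang et al. (2024) improves on the Chen–Qin test for signals of nearly the same sign. It needs neither known covariance matrices nor a relation between the dimension $p$ and the sample sizes $m,n$. We determine how much improvement is possible on these terms. Consider normal populations, each with equal coordinate variances and a correlation matrix whose eigenvalues are bounded away from zero and infinity. At each local alternative with bounded standardized entries, we find the exact asymptotic power envelope of translation- and permutation-invariant tests when $m+n\le c_0\log p$. It depends only on power sums of the mean difference and of the correlations. The order $\log p$ cannot be enlarged. For symmetric functions of the coordinatewise mean differences and sample variances, the same envelope holds however the sample sizes diverge. We deduce the largest efficiency relative to the Chen–Qin test that can be guaranteed in all growth regimes when the signals are predominantly positive. Tests based on U-statistics approach it under a fourth moment condition.

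**Keywords:** High-dimensional mean; Minimax lower bound; Permutation invariance; Pitman efficiency; Power envelope

## 1. INTRODUCTION

Genomic studies often compare two small groups on many correlated variables, and the differences of interest may be weak and mostly in one direction. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and unknown covariance matrices $\Sigma_1,\Sigma_2$. The problem is to test

$$H_0:\mu_1=\mu_2\quad\text{vs}\quad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

The test of Chen and Qin (2010), denoted CQ, estimates $\|\mu_1-\mu_2\|^2$. Xu et al. (2016) combined sums of several powers of the coordinate differences. He et al. (2021) replaced these sums by asymptotically independent U-statistics. The random integration (RID) test of Jiang et al. (2024) adds a burden term to CQ. Their Theorem 5 gives conditions under which its Pitman efficiency relative to CQ is at least one.

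These results compare particular statistics, and they leave open how much power an arbitrary test can have. For independent coordinates there is a sharp minimax theory (Ingster and Suslina, 2003). Symmetric tests under exchangeable null hypotheses were studied by Chibisov (1991) and Lockhart (2016). Table 1 lists the closest bounds.

Correlation makes the question harder. A known or estimable precision matrix can be used to gain power (Hall and Jin, 2010; Cai et al., 2014), so a sharp bound must account for its being unknown. The null distribution is also no longer exchangeable. The likelihood ratio for invariant tests becomes a ratio of two mixtures of $p!$ dependent Gaussian laws.

**Table 1: Bounds on the power of high-dimensional mean tests.**

| Reference | Covariance | Type of bound |
|---|---|---|
| Ingster and Suslina (2003) | Identity | Exact minimax asymptotics |
| Blanchard and Fermanian (2023) | General | Euclidean separation rate |
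| Wang (2026a) | Diagonal | Invariant maximin power for one active coordinate, as a benchmark for RID |
| Wang (2026b) | Dominant components | Maximin power over a sphere, without sign restrictions |
| Theorem 1 | Equal variances, bounded spectrum | Exact envelope at each local alternative, for two classes of invariant tests |

We know of no earlier envelope of the last kind under dependence. For normal populations satisfying Condition C1 below, we obtain the following.

- A power envelope for all invariant tests when $m+n\le c_0\log p$. It holds without this restriction for *marginal* tests, which include every symmetric combination of coordinatewise $t$-statistics or $p$-values.
- In the same two settings, the exact minimax efficiency relative to CQ against predominantly positive signals. For nonnegative signals it is about 1.64 and 1.65 in the two covariance scenarios of Jiang et al. (2024).
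- In the same two settings, a limit to their Theorem 5. A test that is never worse than CQ cannot be better than CQ at any alternative satisfying the local Condition C3.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses the limitations. All proofs are in the Supplementary Materials.

## 2. METHODOLOGY AND MAIN RESULTS

Throughout, $m,n,p\to\infty$. We write $\Phi$ for the standard normal distribution function, $z_\alpha$ for its upper $\alpha$ quantile with $0<\alpha<1$, and $H_k$ for the monic Hermite polynomials. The constants $K,L\ge1$ and $K'\ge3$ are fixed.

**C1.** $\Sigma_i=\sigma_i^2R_i$, where $\sigma_i>0$ and $R_i$ is a correlation matrix with eigenvalues in $[1/K,K]$, for $i=1,2$.

Put $\kappa^2=\sigma_1^2/m+\sigma_2^2/n$. Then $Z=(\bar X-\bar Y)/\kappa$ has mean $\theta=(\mu_1-\mu_2)/\kappa$, and its covariance $R$ is a convex combination of $R_1$ and $R_2$. Define

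$$M_k=\frac1{\sqrt p}\sum_j\theta_j^k,\qquad v_k=\frac1p\sum_{j,l}(R_{jl})^k,\qquad d_k=\frac{M_k}{\sqrt{k!\,v_k}},\qquad \Delta^2=\sum_{k\ge1}d_k^2. \tag{2.1}$$

By Schur's product theorem, the entrywise power $R^{\circ k}$ has eigenvalues in $[1/K,K]$. Hence $1/K\le v_k\le K$.

**C2.** $E\{a^\top(X_1-\mu_1)\}^4\le K'(a^\top\Sigma_1a)^2$ for all $a\in\mathbb R^p$, and likewise for $Y_1$.

**C3.** $\max_j|\theta_j|\le L$, $|M_1|\le L$ and $M_2\le L$.

**Remark 1.** Condition C1 imposes no sparsity, ordering or mixing. Condition C2 follows from the multivariate model E1 of Jiang et al. (2024). The signal-to-noise ratios of the burden test and of CQ are $d_1$ and $d_2$. Thus C3 says that both are bounded, as is each standardized signal. The sums $v_k$ also govern the fluctuations of a histogram of correlated $z$-values (Efron, 2010).

### 2.1 The power envelope

A test $\phi$ is *invariant* if it is unchanged when all observations undergo the same translation or the same permutation of coordinates. It is *marginal* if it is a symmetric function of the $p$ triples formed by $\bar X_j-\bar Y_j$ and the two sample variances of coordinate $j$. In either case the function $\phi$ may be chosen with knowledge of $\theta,\Sigma_1,\Sigma_2$. Its power is denoted by $\beta_\phi(\theta)$.

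**Theorem 1.** *Assume normal populations, C1 and C3. There is $c_0=c_0(K)>0$ such that, if either*

*(a) $\phi$ is invariant and $m+n\le c_0\log p$, or*

*(b) $\phi$ is marginal,*

*then*

$$\beta_\phi(\theta)\le\Phi\{\Phi^{-1}(\beta_\phi(0))+\Delta\}+o(1). \tag{2.2}$$

The proof does not evaluate a likelihood ratio. It shows that symmetry forces the gradient of a smoothed test to be nearly constant on large sets of coordinates. This yields a differential inequality for the power along a path from the null to $\theta$.

### 2.2 Attaining the envelope

Let $U_{kj}$ be the average of $\prod_{r=1}^k(X_{i_rj}-Y_{l_rj})$ over distinct $i_1,\dots,i_k$ and distinct $l_1,\dots,l_k$. Put $\hat M_k=p^{-1/2}\sum_jU_{kj}$. These are the U-statistics of He et al. (2021), and $k=2$ gives the CQ statistic.

For $i\le\min(m,n)/2$, put

$$E_i=\frac{X_{2i-1}-X_{2i}}{\sqrt{2m}}+\frac{Y_{2i-1}-Y_{2i}}{\sqrt{2n}}.$$

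Let $\hat v_k$ be the average of $p^{-1}(\sum_j\prod_{i\in A}E_{ij})^2$ over consecutive disjoint blocks $A$ of $k$ indices. Set $\hat z_k=\hat M_k/\sqrt{k!\,\hat v_k}$.

**Theorem 2.** *Under C1–C3, with no relation among $m,n,p$, for every fixed $q$,*

$$(\hat z_k-d_k)_{k\le q}\xrightarrow{\mathscr D}N(0,I_q).$$

*For normal populations the same holds with $\hat z_k$ replaced by the marginal statistic $(p\,k!\,v_k)^{-1/2}\sum_jH_k(Z_j)$.*

The test based on $\sum_{k\le q}d_k\hat z_k$ therefore has power $\Phi\{(\sum_{k\le q}d_k^2)^{1/2}-z_\alpha\}+o(1)$. Letting $q$ grow shows that (2.2) is sharp in both (a) and (b). He et al. (2021) proved joint normality under other dependence conditions. Theorem 1 shows that these statistics leave no further power to be gained.

### 2.3 Efficiency relative to the CQ test

For $0\le\eta<1$, we describe signals of nearly the same sign by

$$\Theta_\eta=\Big\{\theta:\sum_j(\theta_j)_-\le\eta\sum_j(\theta_j)_+\Big\}.$$

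For Theorem 3 and Corollary 1, assume that each $v_k$ converges, as it does along a subsequence, and write $v_k$ also for its limit. Let $\mathcal N_\eta$ be the set of finitely supported positive measures $\nu$ on $\mathbb R\setminus\{0\}$ satisfying $\int x_-\,d\nu\le\eta\int x_+\,d\nu$. Define

$$d_k(\nu)=\frac{\int x^k\,d\nu}{\sqrt{k!\,v_k}},\qquad \mathcal E_\eta^2=\inf\Big\{\sum_{k\ge1}d_k(\nu)^2:\ \nu\in\mathcal N_\eta,\ d_2(\nu)=1\Big\}. \tag{2.3}$$

For even $q\ge4$, let $\mathcal K_q$ be the closure of the convex set $\{(d_k(\nu))_{k\le q}:\nu\in\mathcal N_\eta,\ d_2(\nu)=1\}$. Let $w$ be its point of least norm, and let $\hat w$ be the same point computed from the $\hat v_k$. Put $\hat b=\hat w+(0,\dots,0,1/q)^\top$. The test $\phi_q$ rejects when

$$\hat b^\top\hat z\ge z_\alpha\|\hat b\|.$$

It uses no knowledge of the covariance matrices.

**Theorem 3.** *Assume C1.*

*(i) Let $\mathcal P$ consist of the normal models with arbitrary means and covariances $(\Pi\Sigma_1\Pi^\top,\Pi\Sigma_2\Pi^\top)$, where $\Pi$ is any permutation matrix. Suppose that $m+n\le c_0\log p$ and fix $D>0$. Every test of size at most $\alpha+o(1)$ over $\mathcal P$ satisfies*

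$$\inf_{\mathcal P:\ \theta\in\Theta_\eta,\ d_2\ge D}E\phi\ \le\ \Phi(\mathcal E_\eta D-z_\alpha)+o(1).$$

*For marginal tests the restriction on $m+n$ is unnecessary.*

*(ii) Under C2, with no relation among $m,n,p$, the test $\phi_q$ has size $\alpha+o(1)$. Uniformly over $\theta\in\Theta_\eta$, its power is at least $\Phi(e_qd_2-z_\alpha)-o(1)$, where the constants $e_q$ tend to $\mathcal E_\eta$ as $q\to\infty$.*

The local power of CQ is $\Phi(d_2-z_\alpha)+o(1)$. Thus $\mathcal E_\eta$ is the supremum of the efficiencies over $\Theta_\eta$ that can be guaranteed with unknown covariances and no relation between dimension and sample size.

**Corollary 1.** *Under C1,*

$$\mathcal E_0^2=2v_2\min_{t>0}\sum_{k\ge1}\frac{t^{k-2}}{k!\,v_k},\qquad \mathcal E_\eta^2\ge1+\frac{6v_2}{(96v_1^2v_4)^{1/3}}\Big(\frac{1-\eta}{1+\eta}\Big)^{4/3}. \tag{2.4}$$

So a uniform gain over $\Theta_\eta$ is always available. The next theorem shows that it must be paid for at other alternatives.

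**Theorem 4.** *Assume normal populations and C1. Let $\phi$ satisfy (a) or (b) of Theorem 1 and have size at most $\alpha+o(1)$. If $\beta_\phi(\theta)\ge\Phi(d_2-z_\alpha)-o(1)$ for every sequence satisfying C3 for some $L$, then*

$$\beta_\phi(\theta)=\Phi(d_2-z_\alpha)+o(1)$$

*for every such sequence.*

## 3. EXAMPLES

**Example 1.** If $R_{jl}=\rho^{|j-l|}$, then $v_k\to(1+\rho^k)/(1-\rho^k)$. The two scenarios of Jiang et al. (2024) have $\rho=0.4$ and $\rho=0.9$. For these, (2.4) gives $\mathcal E_0\approx1.64$ and $1.65$. For $\rho=0$ it gives $\{2\min_t(e^t-1)/t^2\}^{1/2}\approx1.76$. That case is an extremal problem of the type treated by Ingster and Suslina (2003), and we claim no novelty for it.

**Example 2.** Let $\theta$ have $p_1$ equal positive entries and zeros elsewhere, with $d_2$ fixed. Consider RID with weight matrix $I+r^2\mathbf 1\mathbf 1^\top$ and $r^2=o(p^{-1/2})$. The formula of Jiang et al. (2024) gives efficiency $(1+r^2p_1)(1+o(1))$ here, and limiting efficiency at least one in every direction.

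A suitable $r$ therefore gives an unbounded gain whenever $p_1/\sqrt p\to\infty$. When $p_1\asymp\sqrt p$, Condition C3 holds, and Theorem 4 shows that no test in its scope gains anything without a loss elsewhere. The dense range in which CQ can be improved at no cost thus ends at $\sqrt p$ signals.

**Example 3 (the order $\log p$ is sharp).** Let $\Sigma_1=\Sigma_2=R$ consist of $2\times2$ blocks with correlation $\rho=-0.95$, with the pairing unknown. Let $m=n\ge C\log p$ for a large constant $C$. By Bernstein's inequality and a union bound, all sample covariances are within $0.4$ of their true values with probability tending to one. Thresholding then recovers $R$.

Use the $\chi^2_p$ test based on $Z^\top R^{-1}Z$ with the recovered $R$. This test is invariant. For $\theta\in\Theta_0$, its noncentrality is at least $\|\theta\|^2/(1-\rho^2)>10\|\theta\|^2$. Its power on $\{d_2\ge D\}$ is therefore at least $\Phi(10\sqrt{v_2}\,D-z_\alpha)-o(1)$.

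On the other hand, $v_k=1+\rho^k\ge0.05$. Taking $t=1$ in (2.4) gives $\mathcal E_0^2\le40(e-1)v_2$, so $\mathcal E_0<8.3\sqrt{v_2}$. Hence the conclusions of Theorems 1(a) and 3(i) fail if $c_0$ is replaced by a large constant.

## 4. DISCUSSION

Under C1, the local power available to an invariant test of normal means depends on the correlations only through the numbers $v_k$, as long as $m+n\le c_0\log p$. For marginal tests this remains true at all diverging sample sizes. To exceed (2.2), an invariant test needs both order $\log p$ observations and information beyond the coordinatewise summaries.

The results have three limitations. First, unequal variances within a population help to distinguish coordinates, and we have not determined the envelope for that case or for unbounded spectra. Second, Theorem 3(ii) takes the predominant sign as known. If it is unknown, part (i) still applies, while testing both signs gives (ii) with $z_{\alpha/2}$ in place of $z_\alpha$. We do not close this gap. Third, the results are asymptotic, and the constant $c_0$ supplied by the proof is small.

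## SUPPLEMENTARY MATERIALS

### S1. Three lemmas

The letter $C$ denotes constants independent of $m,n,p$. Column $j$ of an array $G$ is $G_j$. We use the Gaussian Poincaré, concentration and hypercontractive inequalities in their standard forms.

**Lemma 1.** *Let $G$ be a centered Gaussian array with $p$ columns and independent rows, whose covariances are correlation matrices of bounded norm. Let $f$ be a polynomial of bounded degree with $Ef(G_j)=0$ and $Ef(G_j)^2=O(1)$. Then $S=p^{-1/2}\sum_jf(G_j)$ has bounded variance, and its Wasserstein-1 distance to $N(0,\operatorname{Var}S)$ tends to zero.*

*Proof.* The Hermite expansion and hypercontractivity bound $E\|\nabla f\|^4$ and $E\|\nabla^2f\|_{HS}^4$, whatever the number of rows. Thus $E\|\nabla S\|^4=O(1)$, which bounds the variance. The Hessian of $S$ is block diagonal, so $E\|\nabla^2S\|_{op}^4=O(1/p)$.

Theorem 2.2 of Chatterjee (2009) bounds the total variation distance from $S$ to the matching normal law by

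$$2\sqrt5\,\|\operatorname{Cov}G\|^{3/2}\big(E\|\nabla S\|^4\,E\|\nabla^2S\|_{op}^4\big)^{1/4}/\operatorname{Var}S.$$

This gives weak convergence along subsequences on which the variance has a positive limit. A zero limit is trivial. Bounded second moments give Wasserstein convergence. ∎

For normal data, let $V$ be the array of the $m+n-2$ standardized orthonormal residual contrasts. Its rows are independent $N(0,R_i)$ vectors, independent of $Z$. In Theorem 1 we can write $\phi=\psi(Z,T)$, with $\psi$ symmetric in the pairs $(Z_j,T_j)$. In case (a), $T_j=V_j$. In case (b), $T_j$ has two entries, one for each sample. Each is of the form $(\text{sum of squares}-N)/\sqrt N$, with $N=m-1$ or $n-1$.

The next lemma replaces $T$ by labels that take few values. Writing a density as a mixture of uniform laws on grid intervals is an idea of Li and El Gamal (2017). We apply it repeatedly to obtain lighter tails for the labels. Put $\epsilon_0=1/(4K)$.

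**Lemma 2.** *In case (a), with $c_0$ small enough, and in case (b), $T$ can be generated together with a centered Gaussian array $G$ and labels $c_1,\dots,c_p$ as follows.*

1. *The columns of $G$ are identically distributed, and $\|\operatorname{Cov}G\|\le K$.*
2. *Let $G'$ be $G$ plus independent $N(0,\epsilon_0)$ entries. Given $(G,G')$, the labels are independent, and $c_j$ is drawn from $G'_j$ by a kernel not depending on $j$.*
3. *Given the labels, the $T_j$ are independent, and the law of $T_j$ is a function of $c_j$ alone.*
4. *For large $p$, some set $\mathcal C$ satisfies $|\mathcal C|\le p^{0.1}$ and $P(c_j\notin\mathcal C)\le1/p$.*

*Proof.* Give $G$ independent rows with covariances $R_i-2\epsilon_0I$. Then $V$ is distributed as $G'$ plus independent $N(0,\epsilon_0)$ entries. Given $G'$, the entries of $T$ are independent. We will write each as $y_0+\zeta_1+\zeta_2+\cdots$, where the $\zeta_r$ are independent of each other and of $(G',y_0)$. Let $y_r$ denote the partial sums.

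A density of total variation $\Upsilon$ dominates a step function on a grid of mesh $h$ with mass at least $1-h\Upsilon$: take its infimum on each interval. Given $y_{r-1}$, we can therefore generate $y_r$ so that, with probability at least $1-h_r\Upsilon_r$, a grid interval is selected and $y_r$ is uniform on it. Here $\Upsilon_r$ is the total variation of the density of $\zeta_r$. Call this event a success.

Label the entry by its first successful stage and the interval selected there. If no stage succeeds, label it by its value. Let $c_j$ collect the labels in column $j$. Given a label $(r,I)$, the entry is a uniform variable on $I$ plus $\sum_{r'>r}\zeta_{r'}$, independently of the other entries. This proves 1–3.

*Property 4 in case (a).* Take $\zeta_r\sim N(0,3\epsilon_04^{-r})$ and $h_r=h2^{-r}$. Choose $h=h(K)$ so that each stage fails with probability at most $\varrho=4^{-80}$. Each $y_r$ is centered normal with variance at most one. The label $(r,I)$ thus has probability at most

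$$\min\{\varrho^{r-1},P(y_r\in I)\}\le\varrho^{(r-1)/2}e^{-\operatorname{dist}(0,I)^2/4}.$$

The sum of the $(1/40)$th powers of these probabilities is at most $C\sum_r4^{-(r-1)}2^r=:A_0(K)<\infty$. The entries within a column are independent, so for small $c_0$,

$$\sum_aP(c_j=a)^{1/40}\le A_0^{m+n}\le p^{1/20}.$$

The set $\mathcal C=\{a:P(c_j=a)\ge p^{-2}\}$ then has at most $p^{0.1}$ elements, and its complement has probability at most $p^{-1.9}$.

*Property 4 in case (b).* Given $G'$, a sum of squares is $\epsilon_0$ times the sum of a noncentral $\chi_1^2$ variable and an independent central $\chi_{N-1}^2$ variable. Split off 100 increments, each a centered copy of $\epsilon_0\chi^2_{\lfloor(N-1)/100\rfloor}/\sqrt N$. Their densities are unimodal and uniformly bounded for large $N$.

With $h_r=p^{-1/40}$, all 100 stages fail with probability $O(p^{-5/2})$. The $y_r$ have uniformly subexponential tails. Take for $\mathcal C$ the labels whose two intervals meet $[-\log^2p,\log^2p]$. There are $O(p^{1/20}\log^4p)$ of them. ∎

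**Lemma 3.** *Let $\psi:\mathbb R^p\to[0,1]$ and $F(x)=E\psi(x+\sqrt\epsilon\,\xi)$, with $\xi\sim N(0,I)$. Then*

$$\sum_j\sum_{k\ge1}\frac{\epsilon^k}{k!}\{\partial_j^kF(x)\}^2\le1. \tag{S.1}$$

*Suppose that the indices are partitioned into cells, that $\psi$ is symmetric within each cell, and that $|x_j-x_l|\le\delta\le\sqrt\epsilon$ within each cell. If $\mathsf P$ is the projection that averages over cells, then*

$$\|(I-\mathsf P)\nabla F(x)\|^2\le10\,\delta^2/\epsilon^2. \tag{S.2}$$

*Proof.* We have $\partial_j^kF=\epsilon^{-k/2}E\{\psi H_k(\xi_j)\}$, so (S.1) is Bessel's inequality.

For $j,l$ in one cell, put $h=(x_j-x_l)/\sqrt{2\epsilon}$ and $Q=h+(\xi_j-\xi_l)/\sqrt2$. Given $\xi_j+\xi_l$ and the other coordinates, $\psi$ is even in $Q$. Since $E(Q\mid|Q|)=Q\tanh(hQ)$,

$$\partial_jF-\partial_lF=\sqrt{2/\epsilon}\ E[\psi\,\{Q\tanh(hQ)-h\}].$$

The variable in braces is centered, with variance at most $h^2EQ^4\le10h^2$. These variables are independent for disjoint pairs. By Bessel's inequality, the sum of $(\partial_jF-\partial_lF)^2$ over any matching within cells is at most $10\delta^2/\epsilon^2$.

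Choose a uniformly random maximal matching in each cell. In a cell of size $N$, each pair is used with probability at least $1/N$. The identity $N^{-1}\sum_{j<l}(g_j-g_l)^2=\sum_j(g_j-\bar g)^2$ now gives (S.2). ∎

### S2. Proof of Theorem 1

**Step 1: a path and a random partition.** Fix $0<\epsilon\le\epsilon_0$, and put $s=\sqrt{1-2\epsilon}$ and $\Xi=(R-2\epsilon I)/s^2$. This is a correlation matrix with eigenvalues in $[1/(2K),2K]$.

Independently of each other and of the variables in Lemma 2, take $U\sim N(0,\Xi)$, standard normal vectors $\xi,\xi'$, and variables $\tau_j$ equal to $\theta_j$ with probability $t$ and to zero otherwise. Define

$$x=\tau+sU+\sqrt\epsilon\,\xi',\qquad F(\cdot)=E\{\psi(\cdot+\sqrt\epsilon\,\xi,T)\mid c\},\qquad B(t)=EF(x).$$

Then $B$ is a polynomial with $B(0)=\beta_\phi(0)$ and $B(1)=\beta_\phi(\theta)$. All estimates below are uniform in $t\in[0,1]$. Constants may depend on $\epsilon$, and $\lesssim$ denotes inequality up to a factor $p^{o(1)}$.

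Let $\delta=p^{-0.3}$, and partition the indices according to $\ell_j=(c_j,\lfloor x_j/\delta\rfloor)$. By property 3 of Lemma 2, the bound (S.2) applies to $F$ and these cells. Write $\Gamma=(G,U)$. Given $\Gamma$, the $\ell_j$ are independent, and

$$P(\ell_j=a\mid\Gamma,\tau)=g_a(G_j,sU_j+\tau_j).$$

Here $g_a$ does not depend on $j$ and is a Gaussian convolution of a $[0,1]$-valued function. Applying Cauchy–Schwarz to each directional derivative gives

$$\|\nabla g_a\|^2\le Cg_a. \tag{S.3}$$

Put $\pi_a=Eg_a(G_j,sU_j)$. Let $\mathcal L$ consist of the values $a$ whose first component is in $\mathcal C$ and whose bin meets $[-\log^{2/3}p,\log^{2/3}p]$. Then $|\mathcal L|\lesssim p^{0.4}$. A bounded shift changes the $N(0,1-\epsilon)$ density on these bins by a factor $p^{o(1)}$. Hence

$$Eg_a(G_j,sU_j+y)=p^{o(1)}\pi_a\qquad\text{uniformly in }a\in\mathcal L,\ |y|\le L. \tag{S.4}$$

With $\mathcal A=\{a\in\mathcal L:\pi_a\ge p^{-0.95}\}$, it follows that $P(\ell_j\notin\mathcal A)\lesssim p^{-0.55}$.

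Let $N_a$ be the size of cell $a$. By (S.3), $\{E(N_a\mid\Gamma)\}^{1/2}$ is a $C$-Lipschitz function of $\Gamma$. For $a\in\mathcal A$ and large $p$, we have $EN_a=p^{1+o(1)}\pi_a\ge p^{0.04}$. Gaussian concentration, followed by a conditional Chernoff bound, shows that

$$N_a\ge EN_a/4\quad\text{for all }a\in\mathcal A, \tag{S.5}$$

except with probability smaller than every power of $p$.

**Step 2: a cancellation principle.** Let $u_1,\dots,u_p$ be random variables such that the pairs $(\ell_j,u_j)$ are independent given $\Gamma$. Put $W_a=\sum_ju_j1\{\ell_j=a\}$. Suppose that, for some numbers $b_j$, all $r<\infty$ and all $a\in\mathcal A$,

$$\|u_j\|_{L^r}\le C_rb_j,\qquad\sum_jb_j^2\le C\sqrt p,\qquad E\big[\{E(W_a\mid\Gamma)\}^2\big]\lesssim\sqrt p\,\pi_a. \tag{S.6}$$

We claim that

$$E\langle\nabla F(x),u\rangle\to0. \tag{S.7}$$

Since $\pi_a\ge1/p$ on $\mathcal A$, Hölder's inequality with arbitrarily large $r$ gives

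$$E\operatorname{Var}(W_a\mid\Gamma)\le\sum_jE[u_j^21\{\ell_j=a\}]\lesssim\sqrt p\,\pi_a.$$

Thus $EW_a^2\lesssim\sqrt p\,\pi_a$. Now $\|\mathsf Pu\|^2=\sum_aW_a^2/N_a$, summed over nonempty cells. On the event (S.5), the cells in $\mathcal A$ contribute $\lesssim|\mathcal A|p^{-1/2}\lesssim p^{-0.1}$ in expectation.

For the other cells, and off that event, use $W_a^2/N_a\le\sum_{j:\ell_j=a}u_j^2$. By Hölder's inequality the expected contribution is $\lesssim p^{1/2}p^{-0.55}$. Hence $E\|\mathsf Pu\|^2\to0$. Lemma 3 now gives

$$|E\langle\nabla F,u\rangle|\le C\,E\|\mathsf Pu\|+C\delta\,E\|u\|=o(1)+O(p^{-0.05}).$$

**Step 3: the positions of the signals do not matter.** Let $e_j$ be the $j$th coordinate vector, and put

$$\Lambda_j(y)=\exp\{(y-\tau_j)\xi_j'/\sqrt\epsilon-(y-\tau_j)^2/(2\epsilon)\}.$$

Weighting an expectation by $\Lambda_j(y)$ replaces $\tau_j$ by $y$ in $x$. Differentiating the product law of $\tau$ therefore gives

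$$B'(t)=\sum_jE\Big[\partial_jF(x)\int_0^{\theta_j}\Lambda_j(y)\,dy\Big].$$

Define signed measures $\lambda_j$ on $[-L,L]$ by

$$\int f\,d\lambda_j=\int_0^{\theta_j}f(y)\,dy-\frac1p\sum_l\int_0^{\theta_l}f(y)\,dy,$$

and take $u_j=\int\Lambda_j\,d\lambda_j$. The total variation of $\lambda_j$ is at most $b_j=|\theta_j|+\|\theta\|_1/p$, and $\sum_jb_j^2\le4\|\theta\|^2\le4L\sqrt p$. Each moment of $\Lambda_j(y)$ is bounded for $|y|\le L$. Moreover,

$$E(W_a\mid\Gamma)=\sum_j\int g_a(G_j,sU_j+y)\,\lambda_j(dy).$$

This has mean zero because $\sum_j\lambda_j=0$. Its variance is $\lesssim\pi_a\sum_jb_j^2$ by the Poincaré inequality, (S.3) and (S.4). So (S.6) holds, and (S.7) gives

$$B'(t)=\frac1p\sum_{j,l}E\big[F(x+(\theta_l-\tau_j)e_j)-F(x-\tau_je_j)\big]+o(1).$$

Expand the entire function $F$ about $x$. The coefficient of $\partial_j^kF(x)/k!$ is

$$p^{-1/2}\sum_{r=1}^k\binom krM_r(-\tau_j)^{k-r}.$$

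Since $|M_r|\le L^r$, this differs from $p^{-1/2}M_k$ by at most $p^{-1/2}|\theta_j|(2L)^k$. By (S.1) and Cauchy–Schwarz, these differences contribute $O(\|\theta\|/\sqrt p)=o(1)$ in total. The same inequalities bound the terms with $k>q$. For every fixed $q$ we obtain

$$B'(t)\le\sum_{k\le q}\frac{M_k}{k!}J_k+\omega_q+o(1), \tag{S.8}$$

where

$$J_k=\frac1{\sqrt p}\sum_jE\,\partial_j^kF(x),\qquad\omega_q^2=\sum_{k>q}\frac{L^{2k}}{k!\,\epsilon^k}.$$

**Step 4: only the power sums of the correlations matter.** Fix $k$, and put

$$\Omega=\Xi^{-1},\qquad\tilde v_k=\frac1p\sum_{j,l}(\Xi_{jl})^k,\qquad S_k=\frac1{\sqrt p}\sum_lH_k(U_l).$$

Define

$$h_j=\Omega_{jj}^{(k-1)/2}H_{k-1}\big((\Omega U)_j/\sqrt{\Omega_{jj}}\big),\qquad\tilde h_j=\sum_l\Xi_{jl}H_{k-1}(U_l).$$

Gaussian integration by parts gives $E\{h_jf(U)\}=E\,\partial_j^{k-1}f(U)$ for smooth $f$ with bounded derivatives. In particular, $E(h_j\mid U_j)=H_{k-1}(U_j)$. Mehler's formula gives $E(\tilde h_j\mid U_j)=H_{k-1}(U_j)\sum_l(\Xi_{jl})^k$. Consequently $u_j=p^{-1/2}(h_j-\tilde h_j/\tilde v_k)$ satisfies

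$$\sum_jE\{u_j\,g_a(G_j,sU_j)\}=0. \tag{S.9}$$

We check (S.6) with $b_j=\|u_j\|_{L^2}$. The moment bounds follow from hypercontractivity. Also $\sum_jb_j^2=O(1)$, because $\Xi$ and $\Omega$ have bounded norms. We have $E(W_a\mid\Gamma)=\sum_ju_j\bar g_{aj}$, where

$$\bar g_{aj}=(1-t)g_a(G_j,sU_j)+t\,g_a(G_j,sU_j+\theta_j).$$

By (S.9), (S.3), (S.4) and Cauchy–Schwarz,

$$|EW_a|\lesssim\pi_a^{1/2}\sum_j|\theta_j|b_j\le Cp^{1/4}\pi_a^{1/2}.$$

The Jacobian $Du$ with respect to $U$ has the form $p^{-1/2}(D_1\Omega-\Xi D_2)$. Here $D_1,D_2$ are diagonal, and their entries have bounded moments of each order. Every $L^r$ norm of $\|Du\|_{op}$ is thus $\lesssim p^{-1/2}$. The Poincaré and Hölder inequalities give

$$\operatorname{Var}E(W_a\mid\Gamma)\le C\sum_jE\{(u_j^2+\|Du\|_{op}^2)\,\bar g_{aj}\}\lesssim\pi_a.$$

So (S.7) applies. Using $H_k(y)=yH_{k-1}(y)-H_{k-1}'(y)$ and integrating by parts,

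$$\frac1{\sqrt p}E\langle\nabla F,h\rangle=s^{k-1}J_k,\qquad E\{F(x)S_k\}=\frac s{\sqrt p}E\langle\nabla F,\tilde h\rangle.$$

Therefore

$$J_k=\frac{E\{F(x)S_k\}}{s^k\tilde v_k}+o(1). \tag{S.10}$$

**Step 5: the differential inequality.** By (S.8) and (S.10),

$$B'(t)\le E\{F(x)S\}+\omega_q+o(1),\qquad S=\sum_{k\le q}\frac{M_k}{k!\,s^k\tilde v_k}S_k.$$

The $S_k$ are uncorrelated, with variances $k!\,\tilde v_k$. Thus

$$\sigma^2:=\operatorname{Var}S\le\Delta_\epsilon^2:=\sum_{k\ge1}\frac{M_k^2}{k!\,s^{2k}\tilde v_k}.$$

Since $s^{2k}\tilde v_k=v_k-1+s^{2k}$ and $s^{2k}\tilde v_k\ge2^{-k}/(2K)$, we have $\Delta_\epsilon\to\Delta$ as $\epsilon\to0$, uniformly in $p$.

Because $0\le F\le1$, we have $E(FS)\le E(S-z)_++zB(t)$ for every $z$. Apply Lemma 1 and optimize over $z$. With the concave function $\mathcal I=\Phi'\circ\Phi^{-1}$, this gives $E(FS)\le\sigma\mathcal I(B(t))+o(1)$. Hence

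$$B'(t)\le\Delta_\epsilon\,\mathcal I(B(t))+\omega_q+o(1).$$

For $0<\gamma<1/2$, put $\tilde B=\gamma+(1-2\gamma)B$. Concavity gives $\mathcal I(\tilde B)\ge\max\{(1-2\gamma)\mathcal I(B),\mathcal I(\gamma)\}$. Dividing by $\mathcal I(\tilde B)$ and integrating over $t$,

$$\Phi^{-1}(\tilde B(1))-\Phi^{-1}(\tilde B(0))\le\Delta_\epsilon+\frac{\omega_q+o(1)}{\mathcal I(\gamma)}.$$

Take any subsequence on which $B(0)$, $B(1)$ and $\Delta$ converge. Let $p\to\infty$, then $q\to\infty$, then $\epsilon\to0$, and finally $\gamma\to0$. This proves (2.2). ∎

### S3. Proof of Theorem 2

By scale invariance, take $\kappa=1$. A superscript $\circ$ marks a statistic computed from centered observations.

**A moment inequality.** Let $\zeta$ be centered, with $E\zeta^4\le K'(E\zeta^2)^2$. Expanding the fourth power shows that $\|a+\gamma\zeta\|_{L^4}\le\|a+\zeta\|_{L^2}$ for all real $a$, with $\gamma=1/(2K'^{1/4})$. This inequality tensorizes over independent vectors (Mossel et al., 2010, Section 3). Under C2 it gives

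$$\|Q\|_{L^4}\le\gamma^{-q}\|Q\|_{L^2} \tag{S.11}$$

for every polynomial $Q$ of degree at most $q$ that is affine in each observation. The same holds if some observations are replaced by Gaussian vectors.

The $E_i$ are independent and centered, with covariance $R$. So $\hat v_k$ averages a growing number of independent terms with mean $v_k$ and, by (S.11), bounded variance. Hence $\hat v_k-v_k\to0$ in probability, whatever the means.

**The centered statistics.** The vectors $(U_{kj}^\circ)_{j\le p}$ are uncorrelated for different $k$. Their covariance matrices are

$$\sum_{r=0}^k\binom kr^2\binom mr^{-1}\binom n{k-r}^{-1}\Sigma_1^{\circ r}\circ\Sigma_2^{\circ(k-r)}.$$

Each summand is positive semidefinite. The sum therefore lies between $k!R^{\circ k}$ and $(1+o(1))k!R^{\circ k}$.

Let $Q$ be a fixed linear combination of $\hat M_1^\circ,\dots,\hat M_q^\circ$, and let $Q_i$ be its part involving observation $i$. Orthogonality gives $\sum_iEQ_i^2\le qEQ^2$. By symmetry within samples, $EQ_i^2$ is $O(1/m)$ or $O(1/n)$.

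Replace the observations one at a time by Gaussian vectors with the same covariance. By Taylor's formula and (S.11), the expectation of a smooth function of $Q$ with bounded third derivative changes by at most

$$C\sum_i(EQ_i^2)^{3/2}=O(m^{-1/2}+n^{-1/2}).$$

Lemma 1 applies to the Gaussian version. Thus $(\hat M_k^\circ/\sqrt{k!\,v_k})_{k\le q}$ converges to $N(0,I_q)$.

**The effect of the mean.** We have $U_{kj}=\sum_{r=0}^k\binom kr\theta_j^{k-r}U_{rj}^\circ$, with $U_{0j}^\circ=1$. Take $q\ge4$ even and put $A=M_2+M_q$. Splitting at $|\theta_j|=1$ gives, for $1\le r<q$,

$$\sum_j\theta_j^{2r}\le\sqrt p\,A+(\sqrt p\,A)^{2-2/q}.$$

The cross terms in $\hat M_k$ therefore have standard deviation $O(p^{-1/4}A^{1/2}+p^{-1/(2q)}A^{1-1/q})$. For every sequence $\theta$, whether or not C3 holds,

$$\hat M_k=\hat M_k^\circ+M_k+o_P(1+M_2+M_q),\qquad k\le q. \tag{S.12}$$

Under C3 this proves the first assertion. The second follows in the same way from Lemma 1 and the identity $H_k(\theta_j+y)=\sum_r\binom kr\theta_j^{k-r}H_r(y)$. ∎

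### S4. Proof of Theorem 3

**Part (i).** Identify the data with $(Z,V,\bar Y)$. Given any test $\phi$, average $\phi(\Pi Z,V\Pi^\top,\zeta)$ over a uniform permutation $\Pi$ and $\zeta\sim N(0,\lambda I)$. The result $\bar\phi$ is invariant.

Compare this with the rejection probability of $\phi$ when the model is randomly permuted and $\mu_2\sim N(0,\lambda I)$. The two differ only through a translation of $\zeta$ by $\Pi\bar Y^\circ$. The total variation error is at most $E\|\bar Y^\circ\|/\sqrt\lambda$, which is below $1/p$ for large $\lambda$. The set of alternatives is permutation invariant, so it suffices to prove (i) for $\bar\phi$. For marginal tests no reduction is needed.

Fix $\nu\in\mathcal N_\eta$ with $d_2(\nu)=1$. For each atom $y$, give $\theta$ about $D\sqrt p\,\nu\{y\}$ entries equal to $y$, rounding up for $y>0$ and down for $y<0$. Set the other entries to zero, and multiply $\theta$ by a factor $1+o(1)$ so that $d_2=D$.

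Then $\theta\in\Theta_\eta$, Condition C3 holds, and $\Delta^2\to D^2\sum_kd_k(\nu)^2$. Apply Theorem 1 and take the infimum over $\nu$.

**Part (ii).** Dilating $\nu$ and rescaling its mass shows that $\mathcal K_q$ is unchanged when $v_k$ is replaced by $\kappa^{2k}v_k$. We may thus take $\kappa=1$. The estimated set is the image of $\mathcal K_q$ under a diagonal matrix that tends to $I$ in probability. The point of least norm is unique, so $\hat w\to w$ in probability. Theorem 2 gives the size.

Let $0\ne\theta\in\Theta_\eta$ and $\hat d_k=M_k/\sqrt{k!\,\hat v_k}$. The measure with mass $p^{-1/2}$ at each nonzero $\theta_j$ belongs to $\mathcal N_\eta$. So $\hat d/\hat d_2$ lies in the estimated set, and the projection inequality gives

$$\hat b^\top\hat d\ge\|\hat w\|^2\hat d_2+\hat d_q/q.$$

With probability tending to one, the right side is at least a positive constant times $M_2+M_q$. It therefore absorbs the remainder in (S.12). Along every sequence in $\Theta_\eta$, the power is at least $\Phi(e_qd_2-z_\alpha)-o(1)$, where

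$$e_q=\frac{\|w\|^2}{\|w\|+1/q}.$$

It remains to show that $\|w\|\to\mathcal E_\eta$ as $q\to\infty$. These norms increase to a limit $e^*\le\mathcal E_\eta$. Choose $\nu_q\in\mathcal N_\eta$ with $d_2(\nu_q)=1$ and $\sum_{k\le q}d_k(\nu_q)^2\le e^{*2}+1/q$.

Let $\lambda_q^\pm$ be the images of $x_\pm\,\nu_q(dx)$ under $x\mapsto|x|$. Their masses are bounded, since $(1-\eta)\int x_+\,d\nu_q\le\int x\,d\nu_q$. Each of their odd moments is bounded for large $q$, being at most an even moment of $\nu_q$. Along a subsequence they converge, with all moments, to measures $\lambda^\pm$ on $[0,\infty)$. Put

$$m_k=\int y^{k-1}\{d\lambda^++(-1)^kd\lambda^-\},\qquad\bar m_k=\int y^{k-1}(d\lambda^++d\lambda^-).$$

Then $m_2=\sqrt{2v_2}$, and $\sum_km_k^2/(k!\,v_k)\le e^{*2}$ by Fatou's lemma. The mass of $\lambda^-$ is at most $\eta$ times that of $\lambda^+$. For even $k$ we have $\bar m_k=m_k$, and for odd $k\ge3$ we have $\bar m_k^2\le m_{k-1}m_{k+1}$. Hence $\sum_k\bar m_k^2/k!<\infty$.

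Push $\lambda^\pm$ forward by $y\mapsto\max\{1/r,\min(r,\lfloor ry\rfloor/r)\}$. Divide the resulting measures by $y$ and place them on the corresponding half-lines. This gives measures in $\mathcal N_\eta$ whose $k$th moments tend to $m_k$ as $r\to\infty$ and are bounded in absolute value by $\bar m_1+\bar m_k$. Dominated convergence, followed by renormalization to $d_2=1$, gives $\mathcal E_\eta\le e^*$. ∎

### S5. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Write $m_k=\int x^k\,d\nu$ and normalize $m_2=1$. Then $\mathcal E_\eta^2=2v_2\inf\sum_km_k^2/(k!\,v_k)$.

Put $g(t)=\sum_{k\ge1}t^k/(k!\,v_k)$, and let $t_*$ minimize $g(t)/t^2$ on $(0,\infty)$. For $\nu$ supported on $(0,\infty)$, Cauchy–Schwarz gives

$$\Big\{g(t_*)\sum_k\frac{m_k^2}{k!\,v_k}\Big\}^{1/2}\ge\int g(\sqrt{t_*}\,x)\,d\nu\ge\int t_*x^2\,\frac{g(t_*)}{t_*^2}\,d\nu=\frac{g(t_*)}{t_*}.$$

Equality holds for a single atom at $\sqrt{t_*}$. This proves the formula for $\mathcal E_0$.

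For general $\eta$, put $\rho=(1-\eta)/(1+\eta)$. Then $m_1\ge\rho\int|x|\,d\nu$, and Hölder's inequality gives $m_1^2m_4\ge\rho^2$. By the arithmetic–geometric mean inequality,

$$\frac{m_1^2}{v_1}+\frac{m_4^2}{24v_4}\ge3\Big(\frac{\rho^4}{96v_1^2v_4}\Big)^{1/3}.$$

Adding the term $k=2$ completes the proof. ∎

*Proof of Theorem 4.* Let $\chi=1\{\|Z\|^2-p\ge z_\alpha\sqrt{2pv_2}\}$. This test is marginal. By Theorem 2, its power under C3 is $\Phi(d_2-z_\alpha)+o(1)$.

Take $\theta^0$ with entries of equal size and alternating signs, scaled so that $d_2=1$. Then C3 holds and $\Delta\to1$. Put $\Psi(a)=\Phi\{\Phi^{-1}(a)+1\}$, which is strictly increasing and strictly concave on $[0,1]$.

Along a subsequence, the sizes of $\min(\phi,\chi)$ and $\max(\phi,\chi)$ converge to limits $a_-$ and $a_+$ with $a_-+a_+\le2\alpha$. Their powers at $\theta^0$ sum to at least $2\Psi(\alpha)-o(1)$. Theorem 1 gives

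$$2\Psi(\alpha)\le\Psi(a_-)+\Psi(a_+),$$

which forces $a_-=a_+=\alpha$.

Thus the test $|\phi-\chi|$ has size tending to zero. By Theorem 1, its power tends to zero under every sequence satisfying C3. So $\phi$ and $\chi$ have the same asymptotic power there. ∎
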